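# Bounds on the Trade-Off Between Connections and Weight Updates in Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

*Abstract*—A perceptron with one hidden layer can realize any switching function on a subset of $\{0,1\}^n$ if each input is given a hidden neuron of its own by a fixed rule. One classical rule uses all $n$ connections per neuron and accepts a new input without disturbing the old output weights. Another omits half of the connections but may have to rewrite every output weight. This paper determines what lies in between, for rules with integer output weights. If at most $u\ge\log n$ weights may be written per new input, the largest average number of connections that can be omitted per neuron is of order $\log u\cdot\log(4n/\log u)$, up to the square of a doubly logarithmic factor. Omitting any fixed fraction of the connections therefore forces exponentially many updates. With polynomially many updates the best saving is $(\log n)^{2-o(1)}$, whereas neurons of the AND type save only $\Theta(\log n)$. The upper bound rests on a structure theorem for triangular zero-one matrices all of whose principal submatrices have sparse inverses.

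## I. INTRODUCTION

A PRACTICAL question about a network that grows with its data is "*how much of it must be changed when one more input arrives?*". This paper studies the question for multilayer perceptrons (MLP) with one hidden layer of threshold neurons and a linear output, and shows that the answer is tied to the number of connections in the first layer.

The starting point is a comparison made by Huang and Huang [1, Sec. III-A]. They gave two methods for realizing a switching function on a subset of $\{0,1\}^n$. In both, the hidden neuron that serves an input $x$ is read off from $x$ alone. In Method i) it recognizes $x$ and needs all $n$ connections. In Method ii) it is the AND of the coordinates at which $x$ equals one, and needs $n/2$ connections on average. They observed that the economy has a price. A new input leaves the old output weights of Method i) intact, while those of Method ii) have to be recomputed, and they proposed a parallel circuit for solving the resulting triangular system. The problem considered here is "*how many connections can any such method omit, if only $u$ output weights may be written for each new input?*".

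The size of a network that stores given data has been studied extensively. The number of hidden neurons is treated in [1]–[4], and the number of weights in deeper threshold networks in [5]–[7]. In these works the cost of a later change is not bounded. Constructive algorithms such as [8] freeze each hidden neuron once it is installed, but retrain the output weights. To the author's knowledge, the two methods of [1] are the only points of the present trade-off that have been recorded, and no limitation on it has been proved.

Section II defines the methods in question, called *rules*, together with their *saving* $s$ and *update cost* $u$. Mixing the two methods of [1] gives $s\approx\frac12\log u$. For neurons of the AND type this is the right order.

Section III bounds the saving of an arbitrary rule. The neurons of a rule with update cost $u$ are shown to be short linear combinations of paths in a single forest. An entropy estimate then gives $s=O(\log u\cdot\log(4n/\log u))$. The drawback of Method ii) is thus shared by every rule that omits a fixed fraction of the connections.

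The second logarithm in this bound is not an artifact of the proof. Section IV constructs rules whose neurons combine an AND with a comparison, and Section V shows that they attain the bound up to the square of a doubly logarithmic factor. Section VI converts the results into bounds on the update cost for a prescribed saving.

## II. RULES AND THEIR TWO COSTS

Let $V=\{0,1\}^n$ and $[n]=\{1,\dots,n\}$. Logarithms are to base two. For $a\in[n]$, the point $x\oplus a$ is $x$ with coordinate $a$ flipped. A *neuron* is the indicator function, on $V$, of a halfspace. It is of the *AND type* if it is the indicator of a subcube.

Suppose that a neuron $h_x$ is assigned to every $x\in V$. The MLP for an input set $S\subseteq V$ computes

$$M(z)=\sum_{x\in S}w(x)h_x(z).\tag{1}$$

(In [1] an output threshold takes the place of one of the hidden neurons. Here all inputs are treated alike.) Let $D_S$ be the matrix $[h_x(z)]_{z,x\in S}$.

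*Definition 1:* The assignment $x\mapsto h_x$ is a *rule* if, for every $S\subseteq V$ and every $f:S\to\{0,1\}$, there are integers $w(x)$ such that $M=f$ on $S$.

Rules are exactly the assignments that have the triangular form on which the constructions and the parallel circuit of [1] depend.

*Lemma 1:* An assignment is a rule if and only if there is a total order $\prec$ on $V$ such that

$$h_x(x)=1,\qquad h_x(z)=0\quad\text{for all } z\succ x.\tag{2}$$

*Proof:* Under (2), every $D_S$ is triangular with unit diagonal, so it has an integer inverse.

Conversely, for a rule every $D_S$ has an integer inverse, and hence determinant $\pm1$. Taking $S=\{x\}$ gives $h_x(x)=1$. Draw an arc from $x$ to $z\neq x$ whenever $h_x(z)=1$. Suppose that there is a directed cycle, and let $S$ be the vertex set of a shortest one. There are no other arcs within $S$, so $D_S$ is the identity plus a cyclic permutation matrix. Its determinant is $0$ or $2$, a contradiction. The graph is therefore acyclic, and the order exists. ∇∇

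Such an order is fixed from now on. For any $\rho:V\to\mathbb R$, the restriction of $\rho$ to $S$ has a unique expansion in the restrictions of the $h_y$, $y\in S$. Let $\nu(\rho,S)$ be the number of nonzero coefficients in this expansion. Deleting from $S$ an element with coefficient zero does not alter the other coefficients.

*Definition 2:* Let $I_x\subseteq[n]$ be the set of coordinates on which $h_x$ does not depend. The *saving* of the rule is $s=2^{-n}\sum_{x\in V}|I_x|$.

The connections from the coordinates in $I_x$, and no others, can be omitted from $h_x$. A uniformly random $k$-element input set thus needs $k(n-s)$ first-layer connections on average.

*Definition 3:* The *update cost* $u$ of a rule is the largest number of output weights that must be written, the new weight included, when a switching function on some $S$ is extended to one more input $x$.

When $x$ is added, the old weights change by $-w(x)$ times the coefficients of $h_x$ on $S$. At least one of the two possible values of $f(x)$ makes $w(x)\ne0$. Hence $u=1+\max\nu(h_x,S)$, the maximum being over all $S$ and $x\notin S$. Since $\nu(h_x,S)=1$ for $x\in S$,

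$$\nu(h_x,S)\le u\qquad\text{for all }x\in V,\ S\subseteq V.\tag{3}$$

Method i) has $s=0$ and $u=1$. Method ii) has $s=n/2$. It has $u=2^n$, as inclusion–exclusion shows when the origin is added last. Using Method ii) on $t$ coordinates and Method i) on the others gives a rule with

$$s=t/2,\qquad u=2^t,\qquad 0\le t\le n.\tag{4}$$

*Observation 1:* Every rule has $s\le n/2$. Thus Method ii) has the largest possible saving.

*Proof:* If $a\in I_x$, then $h_x(x\oplus a)=1$, so $x\oplus a\prec x$. Each of the $n2^{n-1}$ edges of the cube is therefore counted at most once in $\sum_x|I_x|$. ∇∇

*Theorem 1:* If all neurons of a rule are of the AND type, then $u\ge\frac12(4/3)^{|I_x|}$ for every $x$. In particular, $s\le 2.41\log(2u)$.

*Proof:* Let $Q$ be the subcube on which $h_x=1$, and let $t=|I_x|$ be its dimension. Suppose that $y,z\in Q$ and $h_y(z)=1$. Then $h_y=1$ on the smallest face containing $y$ and $z$. So $y$ is the last point of that face under $\prec$, and $z$ is the opposite corner. Since $Q$ has $3^t$ faces, there are at most $3^t-2^t$ such pairs with $y\ne z$.

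Regard these pairs as the edges of a graph on $Q$. By Turán's theorem, a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$. This gives an independent set $T\subseteq Q$ with $|T|\ge4^t/(2\cdot3^t)$. The matrix $D_T$ is the identity and $h_x=1$ on $T$, so $\nu(h_x,T)=|T|$. Now apply (3). ∇∇

For general neurons this argument fails, since a large subcube need not contain even two independent points. An example is obtained by ordering $V$ with one linear functional and letting $h_x$ accept all points up to $x$, a standard device (see, e.g., [9]).

## III. AN UPPER BOUND ON THE SAVING

This section uses only (2), (3), and the fact that the $h_x$ take values in $\{0,1\}$. Its results hold even if the hidden units may compute arbitrary Boolean functions.

### A. Decomposition into Forests

In a rooted forest, the *root path* $P_z$ consists of the vertex $z$ and all of its ancestors.

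*Theorem 2:* For every rule with update cost at most $u$, there is a rooted forest with vertex set $V$ such that each $h_x$ is a linear combination of the indicators of at most $u^2$ root paths.

*Proof:* For $Z\subseteq V$, let

$$\varphi(Z)=\max\{\nu(h_x,S):x\in V,\ S\subseteq Z\}.$$

Then $\varphi(V)\le u$, and $\varphi(Z)=0$ only if $Z$ is empty. Call $z\in Z$ *simple in $Z$* if every $y\in Z$ with $h_z(y)=1$ satisfies

$$h_y(v)=h_z(v)\qquad\text{for all }v\in Z\text{ with }v\preceq y.\tag{5}$$

Let $Z$ be nonempty, and let $Z'$ be obtained from $Z$ by removing its simple elements. We claim that $\varphi(Z')<\varphi(Z)$.

Suppose instead that $\varphi(Z')=\varphi(Z)=p\geq 1$. Choose $x$ and a $p$-element set $S\subseteq Z'$ on which $h_x=\sum_{y\in S}\gamma_yh_y$ with all $\gamma_y\neq0$. Let $z$ be the first element of $S$, let $S'=S-\{z\}$, and put

$$\rho=h_x-\sum_{y\in S'}\gamma_yh_y.$$

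Then $\rho$ vanishes on $S'$, and $\rho(z)=\gamma_z\ne0$. Let $T\subseteq\{v\in Z:v\preceq z\}$. The neurons of $T$ vanish on $S'$ by (2), so

$$\nu(h_x,S'\cup T)=p-1+\nu(\rho,T).$$

It follows that $\nu(\rho,T)\le1$.

Take $T=\{v,y\}$ with $v\prec y\preceq z$ and $\rho(y)\ne0$. The coefficient of $h_y$ is $\rho(y)$, so the coefficient of $h_v$ must vanish. That is,

$$\rho(v)=\rho(y)h_y(v).\tag{6}$$

With $y=z$, (6) shows that $\rho=\rho(z)h_z$ on $\{v\in Z:v\preceq z\}$. If now $y\in Z$ and $h_z(y)=1$, then $\rho(y)=\rho(z)\neq0$, and (6) becomes (5). So $z$ is simple in $Z$, which contradicts $z\in Z'$. The claim is proved.

Starting from $V$, remove the simple elements repeatedly. By the claim, this partitions $V$ into at most $u$ layers. For $z$ in a layer $B$, let $P_z=\{y\in B:h_z(y)=1\}$. By (2) and (5),

$$P_y=\{v\in P_z:v\preceq y\}\qquad\text{for every }y\in P_z.$$

Let the parent of $z$ be the last element of $P_z-\{z\}$, and let $z$ be a root if this set is empty. This makes $B$ a rooted forest whose root paths are the sets $P_z$.

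By (3) with $S=B$, the function equal to $h_x$ on $B$ and to zero elsewhere is a combination of the indicators of at most $u$ of these paths. Summing over the layers completes the proof. ∇∇

### B. Counting the Omitted Connections

Two lemmas are needed. A *vertical path* in a rooted forest is a nonempty set of consecutive vertices of a root path.

*Lemma 2:* In any rooted forest on $V$, there is a family $\mathcal C$ of vertical paths such that $\sum_{C\in\mathcal C}|C|\le n2^n$ and every vertical path $R$ contains some $C\in\mathcal C$ with $|C|\ge|R|/6$.

*Proof:* Put all single vertices in $\mathcal C$. For each $\ell=2,4,\dots,2^{n-1}$, consider the vertical paths with $2\ell$ vertices whose top vertex has depth divisible by $\ell$. Put the upper halves of these paths in $\mathcal C$.

For a fixed $\ell$, choose one lower half for each upper half. Any vertex of a lower half determines the upper half, by its depth and its ancestors. The chosen lower halves are therefore disjoint. So each of the $n$ lengths contributes at most $2^n$ to the sum.

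If $|R|<6$, a single vertex suffices. Otherwise choose $\ell$ with $3\ell\le|R|<6\ell$. Then $R$ contains one of the paths with $2\ell$ vertices considered above, and hence its upper half. ∇∇

For $C\subseteq V$ and $K\subseteq[n]$, let $C^K$ be the set of points that agree with some point of $C$ outside $K$. Let $H_2$ denote the binary entropy function.

The reverse Sauer inequality [10] says that at most $|C|$ sets $K$ are the direction sets of subcubes contained in $C$. The next lemma is an approximate relative of it. The chain rule is used as in the familiar proof of Shearer's inequality (see [11]).

*Lemma 3:* Let $C\subseteq V$ be nonempty and let $0<d\le n/2$. The number of sets $K\subseteq[n]$ with $|C^K|\le2^d|C|$ is at most $|C|\,2^{nH_2(d/n)}$.

*Proof:* Let $\xi$ be uniform on $C$, and let $\eta_a=H(\xi_a\mid\xi_1,\dots,\xi_{a-1})\in[0,1]$. Then $\sum_a\eta_a=\log|C|$. Since conditioning does not increase entropy,

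$$\log|C^K|\ge|K|+H\big((\xi_a)_{a\notin K}\big)\ge|K|+\sum_{a\notin K}\eta_a=\log|C|+\sum_{a\in K}(1-\eta_a).$$

Every $K$ to be counted thus has $\sum_{a\in K}(1-\eta_a)\le d$. For $0<\theta\le1$, the number of such sets is at most

$$\theta^{-d}\sum_{K}\prod_{a\in K}\theta^{1-\eta_a}=\theta^{-d}\prod_{a=1}^n\left(1+\theta^{1-\eta_a}\right).$$

By concavity of $y\mapsto y^{1-\eta}$, we have $1+\theta^{1-\eta}\le2^{\eta}(1+\theta)^{1-\eta}\le2^\eta(1+\theta)$. The number is therefore at most $|C|\theta^{-d}(1+\theta)^n$. Take $\theta=d/(n-d)$. ∇∇

*Theorem 3:* Let a rule have update cost at most $u$, and suppose that $d=\log(24u^2)\le n/2$. Then

$$s\le nH_2(d/n)+\log(2n).\tag{7}$$

*Proof:* Fix the forest of Theorem 2 and the family $\mathcal C$ of Lemma 2. For $K\subseteq[n]$, let $X_K=\{x:K\subseteq I_x\}$. We show that

$$\#\{C\in\mathcal C:|C^K|\le2^d|C|\}\ge|X_K|/2.\tag{8}$$

Assume that $X_K$ is nonempty. For $x\in X_K$, let

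$$A_x=\{z\in V:h_y(z)=h_y(x)\text{ for all }y\in X_K\}.$$

None of these $h_y$ depends on a coordinate in $K$, so $A_x^K=A_x$. If $x\prec x'$ are in $X_K$, then $h_x$ distinguishes them. The sets $A_x$ are therefore pairwise disjoint.

Choose a set $Y$ of at most $u^2|X_K|$ vertices whose root paths suffice to express all $h_x$ with $x\in X_K$. For $z\in V$, let $Y(z)=\{y\in Y:z\in P_y\}$. Any two of these sets are nested or disjoint, so fewer than $2|Y|$ distinct nonempty ones occur. The vertices that share a given nonempty $Y(z)$ lie on one root path, along which $Y(\cdot)$ is monotone. They therefore form a vertical path, which we call a *run*.

Every $h_x$ with $x\in X_K$ is constant on each run and vanishes outside the runs. Since $h_x=1$ on $A_x$, each $A_x$ is a union of runs. There are fewer than $2u^2|X_K|$ runs in all, so at least half of the sets $A_x$ consist of at most $4u^2$ runs.

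Apply Lemma 2 to the longest run in such an $A_x$. It gives a member $C\subseteq A_x$ of $\mathcal C$ with $|C|\ge|A_x|/(24u^2)$. As $C^K\subseteq A_x$, we have $|C^K|\le2^d|C|$. Different $x$ give different $C$, which proves (8).

The family $\mathcal C$ does not depend on $K$. Sum (8) over all $K$, and use Lemma 3 and then Lemma 2:

$$\frac12\sum_{x\in V}2^{|I_x|}=\frac12\sum_K|X_K|\le2^{nH_2(d/n)}\sum_{C\in\mathcal C}|C|\le n2^n\,2^{nH_2(d/n)}.$$

By convexity, $\sum_x2^{|I_x|}\ge2^{n+s}$, and (7) follows. ∇∇

*Corollary 1:* Fix $0<\alpha\le1/2$, and let $\beta<1/2$ satisfy $H_2(\beta)=\alpha$. Every rule with $s\ge\alpha n$ has update cost

$$u\ge2^{(\beta/2-o(1))n}.$$

Moreover, for every $k<u$ there is a switching function on some $k$-element set for which adding one input changes all $k$ old output weights.

*Proof:* The bound is immediate if $d>n/2$, and follows from (7) otherwise. For the second statement, take a set $S$ of size $u-1$ and an $x\notin S$ such that all coefficients of $h_x$ on $S$ are nonzero. Keep the last $k$ elements of $S$. By (2), their coefficients are unchanged. ∇∇

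## IV. CONSTRUCTION OF RULES WITH SMALL UPDATE COST

Both constructions in this section use the syndrome of a Hamming code [12]. Let the coordinates of a block be labeled by all the elements of a vector space over the two-element field. The *syndrome* of a point in that block is the sum of the labels of the coordinates equal to one. It is uniformly distributed when the point is uniformly distributed. It can be changed into any other prescribed value by flipping one uniquely determined coordinate.

### A. The Complete Cube

It is helpful to begin with an easier task, in which all of $V$ is stored and one value of $f$ is to be changed.

*Proposition 1:* If $t\geq 1$ and $n\ge4t^2$, there is a rule of the AND type with $s\ge t/2$ such that, for $S=V$, changing one value of $f$ changes at most $t+1$ output weights.

*Proof:* Take $t$ blocks of $b$ coordinates, where $b$ is a power of two and $2t\le b<4t$. Let $i(x)$ be the largest $i\in\{0,\dots,t\}$ such that the first $i$ syndromes of $x$ are all nonzero. For $1\le i\le i(x)$, let $a_i$ be the coordinate whose flip makes the $i$-th syndrome zero. Let $h_x$ be the indicator of the subcube through $x$ with free coordinates $a_1,\dots,a_{i(x)}$.

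Every other point $z$ of this subcube has $i(z)<i(x)$, so the assignment is a rule. Its saving is at least $t(1-1/b)^t\ge t/2$. Sorting the other points of the subcube by their highest flipped block gives

$$\mathbf 1_{\{x\}}=h_x-\sum_{i=1}^{i(x)}h_{x\oplus a_i}.\tag{9}$$

This proves the assertion. ∇∇

By Theorem 1, the update cost of this rule is exponential in $t$. The difficulty is that the points $x\oplus a_i$ may be missing from $S$. The remedy is to arrange that pieces like those in (9), taken over all $x$, are equal or disjoint. Each piece can then be ordered internally, and one neuron will represent it whichever of its points are present. To this end, each flip will record which coordinate belongs to the preceding block.

### B. Arbitrary Input Sets

*Theorem 4:* Let $g$ and $t$ be positive integers, and let $n\ge2g(512t^2)^{2t}$. Then there is a rule with

$$s\ge gt/24,\qquad u\le(t+5)^g.$$

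The proof is preceded by two lemmas. Let $q$ be the power of two with $256t^2\le q<512t^2$, and let $F$ be a binary vector space with $q$ elements. Put

$$N=gt,\qquad m=\lfloor g/2\rfloor,\qquad r=\lceil g/t\rceil.$$

The *agreement* of two vectors in $F^N$ is the number of positions in which they are equal.

*Lemma 4:* There is a nonempty set $\Gamma\subseteq F^N$ such that, for at least one sixth of all $y\in F^N$, the largest agreement of $y$ with a member of $\Gamma$ is exactly $m$.

*Proof:* The agreement of $y$ with a uniformly random vector is binomial with parameters $N$ and $1/q$. For $m\le i<N$, the ratio of the probabilities of the values $i+1$ and $i$ is

$$\frac{N-i}{(i+1)(q-1)}\le\frac{2t}{q-1}\le\frac14.$$

If $p$ is the probability of agreement at least $m$, the probability of agreement greater than $m$ is thus at most $p/4$.

Choose $\lfloor1/p\rfloor$ vectors independently, and let $\mu=p\lfloor1/p\rfloor\in(\frac12,1]$. The largest agreement equals $m$ with probability at least

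$$1-e^{-\mu}-\mu/4\ge(1-1/e-1/4)\mu>1/6.$$

Averaging over $y$ gives the required set. ∇∇

*Lemma 5:* There are vectors $\kappa^1,\dots,\kappa^J\in F^N$, called *keys*, such that at least half of all $y\in F^N$ have both of the following properties:

1) some key differs from $y$ in every position;
2) for all indices $\ell\ne\ell'$, fewer than $r$ positions $b$ satisfy $\kappa^{\ell'}_b\in\{y_b,\kappa^\ell_b\}$.

*Proof:* Choose $J=\lceil(1-1/q)^{-N}\rceil\le2e^{2N/q}$ keys independently and uniformly. For a fixed $y$, property 1) fails with probability at most $1/e$. Since $N\le rt^2\le rq/256$, property 2) fails with probability at most

$$J^2\binom Nr\left(\frac2q\right)^r\le4e^{4N/q}\left(\frac{2eN}{qr}\right)^r\le4\left(\frac{e^{65/64}}{128}\right)^r<0.1.$$

The sum of the two probabilities is less than $1/2$. Average over $y$. ∇∇

*Proof of Theorem 4:* Form $g$ groups of $t$ blocks. Block $(j,i)$, the $i$-th block of group $j$, has $q^{2i}$ coordinates, labeled by $F^{2i}$. This uses at most $2gq^{2t}\le n$ coordinates. Write the syndrome of block $(j,i)$ as

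$$(\text{pointer},\ \text{tag},\ \text{mark})\in F^{2i-2}\times F\times F.$$

For $i>1$ the pointer is the label of a coordinate of block $(j,i-1)$. For $i=1$ it is empty. The tag vector and the mark vector of a uniformly random point are independent and uniform on $F^N$.

Call $x$ *good* if its tag vector has largest agreement exactly $m$ with $\Gamma$ and its mark vector has the two properties in Lemma 5. At least one twelfth of $V$ is good.

*Step 1: The subcube of a good point.* For a good $x$, choose $c\in\Gamma$ having agreement $m$ with its tag vector, and choose a key $\kappa$ that differs everywhere from its mark vector. Call a group *active* if the tags of $x$ differ from those of $c$ in all of its blocks. At least $g-m\ge g/2$ groups are active.

In an active group $j$, define $a_{j1},\dots,a_{jt}$ in turn. The coordinate $a_{ji}$ is the one whose flip changes the syndrome of $x$ in block $(j,i)$ into

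$$(\text{label of }a_{j,i-1},\ c_{ji},\ \kappa_{ji}),\tag{10}$$

where the first entry is absent for $i=1$. Let $Q_x$ be the subcube through $x$ whose free coordinates are all these $a_{ji}$. Its dimension is at least $gt/2$. Every $z\in Q_x$ has two properties.

(a) A block of $z$ differs from that of $x$ if and only if its mark equals the corresponding entry of $\kappa$.

(b) If $z\ne x$, then $z$ is not good, because its tag vector has agreement greater than $m$ with $c$.

*Step 2: Cells.* The *profile* of $z\in Q_x$ is $(i_1,\dots,i_g)$, where $i_j$ is the highest flipped block in group $j$, or zero if there is none. The points with a given profile form a subcube, whose free coordinates are the $a_{ji}$ with $i<i_j$. Call this subcube a *cell* of $Q_x$ if at least $r$ of the $i_j$ are nonzero.

We claim that if a cell $C$ of $Q_{x'}$ meets $Q_x$, then $C$ is also a cell of $Q_x$. Let $z\in C\cap Q_x$. The mark vector of $z$ agrees with the key of $x'$ in at least $r$ positions. Each mark of $z$ is either the mark of $x$ or the entry of the key of $x$. By property 2) for $x$, the points $x$ and $x'$ have the same key $\kappa$.

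It now suffices to recover the profile and the free coordinates from $z$ and $\kappa$ alone. The profile is given by (a). If $i_j>1$, the pointer of $z$ in block $(j,i_j)$ names $a_{j,i_j-1}$, by (10). Once $a_{ji}$ is known, exactly one of $z$ and $z\oplus a_{ji}$ has mark $\kappa_{ji}$ in block $(j,i)$. If $i>1$, the pointer of that point names $a_{j,i-1}$. Descending in this way recovers all the free coordinates, and the claim follows.

In particular, any two cells are equal or disjoint. By (b), no cell contains a good point.

*Step 3: The rule.* Let $\operatorname{val}(y)=\sum_a2^{a-1}y_a$. Define $h_x$ as the indicator of

- $Q_x$, if $x$ is good;
- $\{y\in C:\operatorname{val}(y)\le\operatorname{val}(x)\}$, if $x$ lies in a cell $C$;
- $\{x\}$, otherwise.

The first and third are neurons of the AND type. For the second, let $\delta_C(y)$ be the number of fixed coordinates of $C$ at which $y$ has the wrong value. This is an affine function of $y$, and the set in question is cut out by

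$$\operatorname{val}(y)+2^n\delta_C(y)<\operatorname{val}(x)+\tfrac12.$$

Order the points that are not good by $\operatorname{val}$, and put the good points after them. By (b), condition (2) holds, so the assignment is a rule. The good points alone give $s\ge\frac1{12}\cdot\frac{gt}2$.

*Step 4: The update cost.* Let $x\notin S$. If $x$ is neither good nor in a cell, then $h_x$ vanishes on $S$. If $x$ lies in a cell, then on $S$ the neuron $h_x$ is either zero or equal to $h_y$, where $y$ is the last point of $S$ that it accepts.

Suppose that $x$ is good. Then $Q_x$ is the disjoint union of at most $(t+1)^g$ cells and a set of remaining points, one of which is $x$. A remaining point differs from $x$ in at most $r-1$ groups. As $t(r-1)<g$, there are at most $2^g2^{t(r-1)}\le4^g$ of them.

On $S$, the indicator of a cell $C$ is either zero or the neuron of the last point of $S\cap C$. A remaining point other than $x$ is not good, and by Step 2 it lies in no cell. Its neuron is therefore its own indicator. Hence

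$$1+\nu(h_x,S)\le(t+1)^g+4^g\le(t+5)^g.$$

This completes the proof. ∇∇

## V. THE TRADE-OFF

Let $\sigma(n,u)$ be the largest saving of a rule on $\{0,1\}^n$ with update cost at most $u$.

*Theorem 5:* There is an absolute constant $c_0>0$ with the following property. Let $n\ge4$ and $\log n\le u\le2^n$, and put $L=\log u$ and $\Lambda=\log(4n/L)$. Then

$$c_0\,\frac{L\Lambda}{(\log\Lambda)^2}\ \le\ \sigma(n,u)\ \le\ 9L\Lambda.\tag{11}$$

*Proof:* Note that $L\ge1$ and $2\le\Lambda\le2\log n$. The number $d=\log(24u^2)$ lies between $L$ and $7L$. If $d>n/2$, the upper bound follows from Observation 1. Otherwise it follows from Theorem 3, because

$$nH_2(d/n)\le d\log(en/d)\le7L\Lambda,\qquad\log(2n)\le\Lambda+\log L\le2L\Lambda.$$

For the lower bound, let $\Lambda_0$ be a sufficiently large absolute constant. If $\Lambda\le\Lambda_0$, then (4) with $t=\lfloor L\rfloor$ gives a saving of at least $L/4$, which suffices. If $\Lambda>\Lambda_0$, take

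$$t=\left\lfloor\frac{\Lambda}{8\log\Lambda}\right\rfloor,\qquad g=\left\lfloor\frac{L}{\log(t+5)}\right\rfloor.$$

Then $t\ge1$. Also $t+5\le\Lambda/2\le\log n\le u$, so $1\le g\le L$. Since $512t^2\le\Lambda^3$,

$$2g(512t^2)^{2t}\le2L\,2^{3\Lambda/4}\le L2^{\Lambda}/4=n.$$

Theorem 4 gives a rule with update cost at most $(t+5)^g\le u$. Finally, $g\ge L/(2\log\Lambda)$ and $t\ge\Lambda/(16\log\Lambda)$, so its saving is at least $L\Lambda/(768(\log\Lambda)^2)$. ∇∇

*Corollary 2:* For every fixed $\gamma>0$,

$$\sigma(n,n^\gamma)=O\big((\log n)^2\big)\qquad\text{and}\qquad\sigma(n,n^\gamma)=\Omega\!\left(\Big(\frac{\log n}{\log\log n}\Big)^2\right).$$

If only neurons of the AND type are allowed, the largest saving at the same update cost is $\Theta(\log n)$.

*Proof:* The first statement is (11) with $u=n^\gamma$. The second follows from (4) and Theorem 1. ∇∇

*Remarks:*

1. The maximum over input sets in Definition 3 is essential. By Proposition 1, a saving of order $\sqrt n$ is compatible with $O(\sqrt n)$ weight changes when the whole cube is stored.

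2. The constants have not been optimized. Theorem 4 improves on (4) only for very large $n$, and its purpose is to establish the order of growth.

## VI. CONCLUSION

The preceding bounds can be read in the opposite direction. Suppose that a rule is to omit a fixed fraction $\alpha>0$ of the first-layer connections. This is impossible for $\alpha>1/2$. For $\alpha\le1/2$ and $n$ sufficiently large, the least possible update cost $u$ satisfies

$$c_1\frac{\alpha n}{\log(1/\alpha)}\ \le\ \log u\ \le\ c_2\frac{\alpha n\,(\log\log(4/\alpha))^2}{\log(1/\alpha)},$$

where $c_1$ and $c_2$ are positive absolute constants. The extensive recomputation noticed in [1] is therefore unavoidable, although general threshold neurons reduce its exponent by an unbounded factor over AND neurons as $\alpha\to0$.

The factor $(\log\Lambda)^2$ between the two sides of (11) remains open. The upper bound on the saving has also been proved only for rules. It does not cover assignments that need fractional output weights, or methods in which a new hidden neuron may depend on the inputs already stored.
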